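# Exactly time-coherent duration priors for linear semi-Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear semi-Markov chain is time-coherent if, when observations carry no information, its most probable state changes exactly at the onsets written in the score. Cuvillier asked whether some mapping from nominal durations to occupancy distributions has this property. We prove that, given two or more nominal durations, only the deterministic mapping is coherent on all scores. We then recover coherency in two ways, working in continuous time. For an infinite sequence of equal notes, we construct a coherent law of every variance and classify the coherent laws with rational Laplace transform. For an arbitrary finite score, we let the laws depend on the whole score. Every admissible family of log-concave densities, such as the Gamma laws of a fixed shape at least 1, then contains exactly one coherent assignment. For admissible scale families and infinite scores with durations bounded above and away from zero, exactly one coherent assignment has the right average tempo.

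## 1. INTRODUCTION

A score follower estimates in real time which note a musician is playing. When successive notes sound alike, or when the signal is missing, it can only rely on its prior model of durations. Hidden semi-Markov models leave this prior to the designer [4, 5]. A natural requirement is that, without evidence, the follower should move through the score as written.

Cuvillier [1] formalized this requirement and asked whether there are coherent mappings from nominal durations $l$ to occupancy distributions $d_l$. He showed that the Viterbi estimation fails. For the Forward estimation, he related the first transition to the median of the first law, and proved that log-concave laws never make the estimate move backward. Related coherency properties are studied in [2, 3]. The monotonicity result of [1] controls the order of decoding, but notes may still be skipped or decoded at wrong times. The classical exact example is the Poisson process, whose mode at time $t$ is $\lfloor t\rfloor$.

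This paper answers the question and shows how exact coherency can be obtained.

- Section 3 proves that **no random mapping $l\mapsto d_l$ is coherent on all scores** once two durations are allowed (Theorem 1). No regularity or moment assumption is made.
- Section 4 treats an infinite sequence of equal notes in continuous time. The Poisson process belongs to **an explicit coherent family covering all variances** (Theorem 2). The coherent laws that a finite Markov sub-model can generate are described by the zeros of the Laguerre polynomials (Theorem 3).
- Section 5 allows equal notes to receive different laws. **Every finite score then has exactly one coherent prior** in each admissible log-concave family (Theorem 4, with a discrete-time version in Proposition 1). Theorem 5 extends this to scale families on infinite scores with durations bounded above and away from zero, where the right average tempo selects one solution.

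To my knowledge these results are new. The classical ingredients are credited where they are used.

## 2. BACKGROUND & MOTIVATION

### Linear chains and their state probabilities

A *score* is a finite or infinite sequence of nominal durations $l_j>0$. Put $\tau_0=0$ and $\tau_j=l_1+\dots+l_j$. A linear chain visits the states $1,2,\dots$ in order and spends independent times $X_j\in(0,\infty)$ in them. The law of $X_j$ is $d_j$. Its survivor function is $D_j(t)=\mathbb P(X_j>t)$ for $t\ge0$, extended by $0$ for $t<0$. A score with $n$ notes ends with an absorbing state, for which $X_{n+1}=\tau_{n+1}=\infty$.

Let $T_j=X_1+\dots+X_j$, and let $g_j=d_1*\dots*d_j$ be its law, with $g_0=\delta_0$. When all states share the same observation probabilities, the posterior equals the prior [1]. The Forward estimation at time $t$ then maximizes over $j$ the quantity
$$F_j(t)=\mathbb P(T_{j-1}\le t<T_j)=(g_{j-1}*D_j)(t).$$
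The discrete-time model of [1] is the case of integer-valued $X_j$, with frame $t$ identified with the interval $(t-1,t)$.

### Log-concavity and stochastic ordering

For two densities, write $p\le_{lr}q$ if $p(u)q(v)\ge p(v)q(u)$ whenever $u<v$. We use the following standard facts; see [6, 7] for (L1)–(L3) and [8] for (L4).

- **(L1)** Convolution preserves log-concavity. Convolution with a log-concave density preserves $\le_{lr}$.
- **(L2)** A log-concave density $d$ has a log-concave survivor function $D$ and a non-decreasing hazard rate $d/D$.
- **(L3)** If $p\le_{lr}q$, non-decreasing functions have at least as large a mean under $q$ as under $p$. The survivor function of $q$ divided by that of $p$ is non-decreasing.
- **(L4)** A mode of a unimodal density lies within $\sqrt3$ standard deviations of the mean.

Facts (L1)–(L3) also hold on the integers.

## 3. CRITERION OF COHERENCY

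### Exact agreement with the score

**Definition 1.** A chain is *coherent* on a score if $F_j(t)=\max_kF_k(t)$ for every state $j$ and every $t\in(\tau_{j-1},\tau_j)$. It is *strictly coherent* if this maximizer is unique.

This is the criterion of [1]. Our negative results allow ties, so they hold for every tie-breaking rule.

**Lemma 1.** Consider an infinite score.

(a) Suppose that all $l_j\le l$, and that all but finitely many $X_j$ stochastically dominate one positive variable with mean in $(l,\infty]$. Then the chain is not coherent.

(b) If $d_j\equiv d$ is coherent on the score $(l,l,\dots)$, then $d$ has mean $l$.

*Proof.* (a) Chernoff's bound gives $\mathbb P(T_{j-1}\le jl)\le Ce^{-cj}$. For $t<\tau_j$ we therefore have $F_j(t)\le Ce^{-cj}$, whereas $\sum_{k<j}F_k(t)\ge1-Ce^{-cj}$. So $j$ is not a maximizer when $j$ is large.

(b) By (a), the mean $\mu$ is at most $l$. By the law of large numbers, for large $t$ the state is at most $2t/\mu$ with probability at least $1/2$. Hence $\max_kF_k(t)\ge\mu/(4t)$. Put $W_n=T_n-nl$ and $U=\sum_{n\ge0}\mathbb P(W_n\in\cdot)$. Coherency gives
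$$\infty=\int_0^\infty\max_kF_k(t)\,dt=\int_0^l\!\!\int D(x-y)\,U(dy)\,dx .$$
If $\mu<l$, the walk $W$ is transient, so $\sup_yU([y,y+1])<\infty$ [9, VI.10]. Since $\sum_{k\ge0}D(k)\le1+\mu$, the right side would be finite. ∎

### Failure of duration-indexed priors

**Theorem 1.** Let $L\subset(0,\infty)$ have at least two elements, and let $(d_l)_{l\in L}$ be arbitrary laws on $(0,\infty)$. Suppose that the choice $d_j=d_{l_j}$ is coherent on every finite score with entries in $L$, or on every infinite one. Then $d_l=\delta_l$ for all $l\in L$.

*Proof.* Each comparison in Definition 1 involves finitely many notes, so the finite case implies the infinite one. By Lemma 1, each $d_l$ has mean $l$. Suppose that $X\sim d_l$ is not constant, and take $l'\ne l$ in $L$.

*A limiting profile.* Let $W$ be the random walk with steps $X-l$, and let $\Gamma$ be the closed group generated by their support. Since $\mathbb P(-l<X-l<0)>0$, either $\Gamma=\mathbb R$ or $\Gamma=h\mathbb Z$ with $0<h<l$.

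Put $U_N=\sum_{n<N}\mathbb P(W_n\in\cdot)$ and $u_N=U_N([-1,1])$. A centered walk is recurrent, so $u_N\to\infty$. The Markov property at the first visit to $[y,y+1]$ gives $U_N([y,y+1])\le u_N$ for all $y$. Thus a subsequence of $U_N/u_N$ converges vaguely to a nonzero measure $\nu$ on $\Gamma$, uniformly bounded on unit intervals.

Convolving $U_N$ with the step law changes it by at most $2$ in total variation. So $\nu$ is invariant under this convolution. By the Choquet–Deny theorem [9, XI.9], a bounded continuous function with this invariance is $\Gamma$-periodic. Applying this to the convolutions of $\nu$ with test functions shows that $\nu$ is a Haar measure on $\Gamma$. Rescale the $u_N$ so that $\nu$ is Lebesgue measure or $h$ times counting measure, and set
$$A(x)=\int D_l(x-y)\,\nu(dy),\qquad B(x)=\int D_{l'}(x-y)\,\nu(dy).$$
The survivor functions are monotone and integrable on $[0,\infty)$. So the same integrals against $U_N/u_N$ converge pointwise and boundedly to $A$ and $B$ along the subsequence.

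*Three inequalities.* Consider scores beginning with $n$ notes $l$, followed by $(l,l')$ or by $(l,l)$. Compare states $n+1$ and $n+2$ at time $nl+x$, sum over $n<N$, divide by $u_N$, and take the limit. Since $A$ and $B$ are $\Gamma$-periodic and $X\in l+\Gamma$, we obtain
$$A(x)\ge B(x-l)\quad\text{and}\quad A(x)\ge A(x-l)\qquad(0<x<l),\tag{1}$$
$$B(x-l)\ge A(x)\qquad(l<x<l+l').\tag{2}$$
If $\Gamma=\mathbb R$, then $A\equiv l$ and $B\equiv l'$. This gives $l=l'$, a contradiction.

*The lattice case.* Here $A$ and $B$ have period $h<l$ and averages $l$ and $l'$. Averaging (1) over a period gives $l'<l$, and $A(x)=A(x-l)$ almost everywhere.

Since $X-l$ is centered and lies in $h\mathbb Z$, $A(x)$ equals $h$ times the number of points of $x+h\mathbb Z$ in $[0,l)$. Write $l=qh+r$ with $q$ an integer and $0\le r<h$. Then $A/h-q$ is the indicator of the arc $[0,r)$ of $\mathbb R/h\mathbb Z$. Invariance under rotation by $r$ forces $r=0$. Thus $A\equiv l\ge2h$, and (2) gives $B\ge l$ on $(0,l')$.

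If $l'\ge h$, averaging gives $l'\ge l$. If $l'<h$, then for $0<x<l'$,
$$B(x)=h\sum_{k\ge0}D_{l'}(x+kh)\le h+l'<2h\le l.$$
Both cases are contradictory. ∎

Theorem 1 leaves two possibilities: to use a single nominal duration, or to let each law depend on more than its own note.

## 4. COHERENCY ON REPEATED EVENTS

Repeated notes are the motivating example of [1]. By scaling we take the score $(1,1,\dots)$. A law is called coherent if the chain using it in every state is coherent.

### A coherent law for each variance

For real $a$, consider the entire function
$$y_a(s)=\sum_{k\ge0}\binom ak\frac{s^k}{k!}={}_1F_1(-a;1;-s).$$
When $a$ is a non-negative integer, $y_a(s)=L_a(-s)$, where $L_a$ is the Laguerre polynomial.

**Theorem 2.** For every $a>0$, the function $\varphi_a=y_{a-1}/y_a$ is the Laplace transform of a probability density $f_a$ on $(0,\infty)$ with mean $1$ and variance $a$. The corresponding chain satisfies
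$$F_{n+1}(t)-F_n(t)=\frac{t-n}{a\,n}\,f_a^{*n}(t)\qquad(n\ge1,\ \text{a.e. }t>0),\tag{3}$$
and it is strictly coherent.

In other words, the renewal process with interarrival density $f_a$ has unique mode $\lfloor t\rfloor$ at every non-integer time. The case $a=1$ is the Poisson process.

For integer $a$, these Laguerre ratios are classical passage-time transforms of a linear birth and death process [10]. Riccati equations for confluent hypergeometric functions are also classical; see [11]. The link with modes comes from (3).

*Proof.* Comparing coefficients gives
$$s\,y_a'=a(y_a-y_{a-1}),\qquad y_a'=y_{a-1}+y_{a-1}'.\tag{4}$$
These imply $(a+1)y_{a+1}=(2a+1+s)y_a-ay_{a-1}$. They also imply
$$\varphi_a'+\varphi_a=(1-\varphi_a)\frac{y_a'}{y_a}=a\,\frac{(1-\varphi_a)^2}{s}.\tag{5}$$
We first construct $f_a$ and show that it is bounded below by a positive constant on each compact subset of $(0,\infty)$.

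Let $0<a<1$ and $V\sim\mathrm{Beta}(1-a,a)$. Since $\mathbb E(-V)^k=\binom{a-1}k$, we have $y_{a-1}(s)=\mathbb Ee^{-sV}$. Integrating the second identity in (4) gives
$$y_a(s)=1+\mathbb E\Big[\frac{1-V}{V}\,(1-e^{-sV})\Big].$$
So $y_a-1$ is the Laplace exponent of a driftless subordinator whose Lévy density is positive on $(0,1)$. Let $Z$ be its value at an independent unit exponential time. Then $Z$ has transform $1/y_a$ and support $[0,\infty)$. Hence $\varphi_a$ is the transform of the independent sum $V+Z$. Its density is at least $\pi^{-1}\sin(\pi a)\,\mathbb P(t-1<Z<t)$, a positive lower semicontinuous function of $t>0$.

For $a=1$ we have $f_1(t)=e^{-t}$. All remaining values of $a$ follow by induction from
$$\varphi_{a+1}=\frac{a+1}{2a+1+s-a\varphi_a}=\sum_{k\ge0}\frac{(a+1)\,a^k\varphi_a^k}{(2a+1+s)^{k+1}}.$$
This is the transform of a mixture of densities, the first of which is exponential.

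Expanding (5) at $0$ gives $\varphi_a'(0)=-1$ and $\varphi_a''(0)=1+a$. This identifies the mean and variance.

By (5), the Laplace transform of $F_n-F_{n+1}$ is
$$\varphi_a^{n-1}\frac{(1-\varphi_a)^2}{s}=\frac1a\Big(\varphi_a^n+\frac1n(\varphi_a^n)'\Big),$$
which proves (3). The left side of (3) is continuous, and $f_a^{*n}$ is locally bounded below by positive constants. So $F_{n+1}(t)<F_n(t)$ for all $0<t<n$, and $F_{n+1}(t)>F_n(t)$ for all $t>n$. For $j-1<t<j$, the sequence $F_k(t)$ therefore increases strictly up to $k=j$ and then decreases strictly. ∎

### Rigidity of Markov sub-models

A note is often modeled by a finite group of Markov states. In continuous time, its duration then has a rational Laplace transform.

**Theorem 3.** A law on $(0,\infty)$ with rational Laplace transform is coherent on $(1,1,\dots)$ if and only if, for some integer $k\ge1$,
$$D(t)=\frac1k\sum_{i=1}^ke^{-x_it},\qquad\text{where }x_1,\dots,x_k\text{ are the zeros of }L_k .$$
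This law is $f_k$, and its variance is $k$.

In particular, no such law with variance below $1$ is coherent. This excludes every Erlang law with two or more stages.

*Proof.* By (4), the survivor function of $f_k$ has transform
$$\frac{1-\varphi_k}{s}=\frac{y_k'}{k\,y_k}=\frac1k\sum_i\frac1{s+x_i}.$$
Theorem 2 now gives sufficiency.

Conversely, let $\varphi$ be the rational transform of a coherent law. It vanishes at infinity and has no pole in $\operatorname{Re}s\ge0$. So the law has a density and a finite variance $\sigma^2>0$. Its mean is $1$ by Lemma 1. Set
$$w(s)=e^s\varphi(s),\qquad Q(s)=\frac{(1-\varphi)^2}{s(\varphi+\varphi')}.$$
The rational function $Q$ is analytic at $0$, with $Q(0)=\sigma^{-2}$.

*A local symmetry.* By continuity, coherency gives $F_n(n)=F_{n+1}(n)$. For $n\ge2$, Fourier inversion turns this into
$$0=\int_{i\mathbb R}e^{ns}\varphi^{n-1}\frac{(1-\varphi)^2}s\,ds=\int_{i\mathbb R}w^n\,Q\,\frac{w'}w\,ds .$$
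On the imaginary axis, $|\varphi|$ is bounded away from $1$ for $|s|\ge\varepsilon$ and is $O(1/|s|)$. So that part of the integral is exponentially small in $n$.

Near $0$, choose the analytic coordinate $z=\sigma s+O(s^2)$ with $\log w=z^2/2$. Write $s(z)$ for its inverse and $q(z)=Q(s(z))$. For small $\varepsilon$, the segments joining $z(\pm i\varepsilon)$ to $\pm i\sigma\varepsilon$ lie in $\operatorname{Re}z^2<0$. By Cauchy's theorem,
$$\int_{-\sigma\varepsilon}^{\sigma\varepsilon}e^{-nx^2/2}\,q(ix)\,x\,dx$$
is therefore exponentially small. If $q$ had a first nonzero odd Taylor coefficient, of degree $m$, this integral would be asymptotic to a nonzero multiple of $n^{-(m+2)/2}$. Hence $q$ is even. The germ $\iota(s)=s(-z(s))=-s+O(s^2)$ thus satisfies
$$Q(\iota(s))=Q(s),\qquad e^{s-\iota(s)}=\varphi(\iota(s))/\varphi(s).$$

*The function $Q$ is constant.* Otherwise the first relation makes $\iota$ algebraic. Then $u=s-\iota$ is a nonconstant algebraic function, and $v=e^u$ is algebraic too. On a compact Riemann surface carrying both, $du=dv/v$. The left side has a pole of order at least two at any pole of $u$, whereas the right side has only simple poles. This is impossible.

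So $\varphi$ solves (5) with $a=\sigma^2$. That equation determines all Taylor coefficients recursively from $\varphi(0)=1$, so $\varphi=\varphi_a$. Finally, $y_a'/y_a=a(1-\varphi)/s=a/s+O(s^{-2})$ at infinity. By the argument principle, $a$ is the number of zeros of the entire function $y_a$. It is therefore an integer. ∎

## 5. COHERENCY ON ARBITRARY SCORES

We now choose one parameter $\theta_j$ for each note and set $d_j=d_{\theta_j}$.

**Definition 2.** A family of densities $(d_\theta)_{\theta>0}$ on $(0,\infty)$ is *admissible* if:

1. each $d_\theta$ is positive and log-concave, and $\theta\mapsto d_\theta$ is continuous in $L^1$;
2. $d_{\theta'}/d_\theta$ is strictly increasing whenever $\theta<\theta'$;
3. for each $t>0$, $D_\theta(t)$ tends to $0$ as $\theta\to0$ and to $1$ as $\theta\to\infty$.

Examples are the Gamma and Weibull laws with a fixed shape at least $1$ and scale $\theta$. Shape $1$ gives ordinary Markov chains. The value $\theta=\infty$ denotes an absorbing state.

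### The case of two consecutive states

Write $R_j(t)=F_{j+1}(t)/F_j(t)$. Its monotonicity in time is Proposition 4 of [1] in the discrete setting. The additional fact we need is that all the earlier parameters act in the same direction.

**Lemma 2.** For an admissible family and $t>0$, the ratio $R_j(t)$ is strictly increasing in $t$ and in $\theta_{j+1}\in(0,\infty]$. It is strictly decreasing in $\theta_j$, and non-increasing in each $\theta_i$ with $i<j$.

*Proof.* Factor $R_j=PH$, where
$$P=\int_0^t\frac{g_j(t-u)}{g_j(t)}\,D_{j+1}(u)\,du,\qquad H=\frac{g_j(t)}{F_j(t)}.$$
By log-concavity, the integrand of $P$ is non-decreasing in $t$. It is positive, so $P$ increases strictly with $t$. By condition 2, $D_{j+1}(u)$ and hence $P$ increase strictly with $\theta_{j+1}$. By (L1), raising $\theta_i$ with $i\le j$ raises $g_j$ for $\le_{lr}$, so it does not raise $P$.

If $j=1$, then $H$ is the hazard rate. It is non-decreasing in $t$ and strictly decreasing in $\theta_1$.

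Let $j\ge2$ and $g=g_{j-1}$, with distribution function $G$. Then $H$ is the mean of the non-decreasing function $d_j/D_j$ under the density proportional to $g(t-u)D_j(u)$. This density increases for $\le_{lr}$ when $t$ increases, and decreases when $\theta_i$ increases with $i<j$. By (L3), $H$ has the required monotonicity in these variables.

For $\theta_j$, condition on $X_j$ to get
$$\frac1H=\frac{\int_0^tk(x)\,g(t-x)\,d_j(x)\,dx}{\int_0^tg(t-x)\,d_j(x)\,dx}+\frac{G(t)\int_t^\infty d_j(x)\,dx}{\int_0^tg(t-x)\,d_j(x)\,dx},$$
where
$$k(x)=\frac{G(t)-G(t-x)}{g(t-x)}=\int_0^x\frac{g(t-x+v)}{g(t-x)}\,dv .$$
Log-concavity makes $k$ non-decreasing, so the first term is non-decreasing in $\theta_j$. The second is strictly increasing, because $d_{\theta'}/d_\theta$ is larger on $(t,\infty)$ than on $(0,t)$. ∎

By continuity, coherency implies the equations
$$R_j(\tau_j)=1.\tag{$E_j$}$$
Conversely, if all these equations hold, then $R_j(t)-1$ has the sign of $t-\tau_j$. The chain is then strictly coherent.

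### Extension to N states

**Theorem 4.** For every admissible family and every finite score $(l_1,\dots,l_n)$, exactly one vector $(\theta_1,\dots,\theta_n)$ gives a coherent chain. This chain is strictly coherent. Each of its $n$ parameters is a strictly increasing function of the last duration $l_n$.

*Proof.* We construct numbers $\infty=\beta_1>\beta_2>\dots>0$ and increasing homeomorphisms $\Theta_j:(0,\beta_j)\to(0,\infty)$ with the following property. The finite solutions of $(E_1),\dots,(E_{j-1})$ are exactly
$$(\theta_1,\dots,\theta_j)=(\Theta_1(x),\dots,\Theta_j(x)),\qquad0<x<\beta_j.\tag{6}$$
Start with $\Theta_1(x)=x$. Given (6), let $\rho(x,y)$ be the value of $R_j(\tau_j)$ when $\theta_{j+1}=y\in(0,\infty]$. This function is continuous. By Lemma 2, it decreases strictly in $x$ and increases strictly in $y$. Its limits are as follows.

- As $x\to0$, all of $\theta_1,\dots,\theta_j$ tend to $0$. Then $F_j(\tau_j)\to0$, while $F_{j+1}(\tau_j)\ge\mathbb P(T_j\le\tau_j)D_y(\tau_j)$. So $\rho\to\infty$.
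- As $x\to\beta_j$, we have $\theta_j\to\infty$, while the earlier parameters have finite positive limits. Then $F_j(\tau_j)$ stays away from $0$ and $F_{j+1}(\tau_j)\to0$. So $\rho\to0$.
- As $y\to0$ with $x$ fixed, $\rho\to0$.

Thus $\rho(x,y)=1$ has a unique root $x(y)\in(0,\beta_j)$ for each $y\in(0,\infty]$. This root is continuous and strictly increasing in $y$, with $x(0+)=0$. Put $\beta_{j+1}=x(\infty)$ and let $\Theta_{j+1}$ be the inverse of $y\mapsto x(y)$. This completes the induction.

The final condition $\theta_{n+1}=\infty$ selects $x=\beta_{n+1}$, which gives existence and uniqueness. Increasing $l_n$ leaves $\Theta_1,\dots,\Theta_n$ unchanged. It strictly increases $\rho$ at the last step, and hence $\beta_{n+1}$. ∎

So the coherent prior is found by a one-dimensional search, and the law of the first note depends on the last note. For $n=1$, equation $(E_1)$ says that $l_1$ is the median, as prescribed in [1].

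The construction also works on frames. Call a family of probability mass functions on $\{1,2,\dots\}$ admissible if it satisfies Definition 2, with the limit at $\theta=0$ replaced by $d_0=\delta_1$. Examples are geometric laws and Poisson laws shifted by one.

**Proposition 1.** Take such a family and a finite score of positive integers with $l_1\ge3$. As in [1], put $F_j(t)=\mathbb P(T_{j-1}<t\le T_j)$ for integer $t$. Exactly one parameter vector solves $(E_1),\dots,(E_n)$. For this vector, the smallest maximizer of $F_k(t)$ is $j$ on all frames $\tau_{j-1}<t\le\tau_j$.

*Proof.* Use $D(u)=\mathbb P(X\ge u)$ and replace integrals by sums in Lemma 2. Monotonicity in time holds for $t\ge j$. The statements about parameters hold for $t\ge j+2$, which includes $t=\tau_j$.

In the proof of Theorem 4, $\rho(x,0)$ is now positive. We replace $(0,\beta_j)$ by $(\alpha_j,\beta_j)$, where $\alpha_1=0$ and $\alpha_{j+1}=x(0)$. The same induction works, with $y\in[0,\infty]$, provided that $\rho(\alpha_j+,0)>1$.

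For $j=1$, the monotone hazard rate gives
$$\rho(x,0)=\frac{d_x(\tau_1-1)}{D_x(\tau_1)}\ge\frac{d_x(1)}{D_x(2)}\to\infty\qquad(x\to0).$$
For $j\ge2$, the endpoint $x=\alpha_j$ corresponds to $X_j=1$. With $g=g_{j-1}$, equation $(E_{j-1})$ then reads
$$g(\tau_{j-1}-1)=F_{j-1}(\tau_{j-1})>g(\tau_{j-1}).$$
Since $\tau_j-1\ge\tau_{j-1}$, log-concavity gives $\rho(\alpha_j+,0)=g(\tau_j-2)/g(\tau_j-1)>1$.

Finally, monotonicity in time shows that $F_{j+1}(t)>F_j(t)$ exactly when $t>\tau_j$. ∎

### Extension to infinite scores

Coherency only constrains the mode, so a coherent prior could still describe an unrealistic performance. The next result shows that one coherent prior also follows the tempo of the score.

**Theorem 5.** Let $d_\theta(t)=f(t/\theta)/\theta$ be admissible, where $f$ has mean $1$. Consider an infinite score with $0<l_-\le l_j\le l_+<\infty$. Exactly one coherent sequence $(\theta_j)$ satisfies $\mathbb ET_j/\tau_j\to1$. It is strictly coherent, and
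$$0<\inf_j\theta_j\le\sup_j\theta_j<\infty,\qquad\mathbb ET_j-\tau_j=O(\sqrt j),\qquad\theta_{j+1}-\theta_j=O(1/\sqrt j).$$
The constants may depend on $f$ and on the score.

Thus every nominal onset lies within a bounded number of standard deviations of its prior mean. On the other hand, adjacent notes eventually receive almost the same law, whatever their written lengths.

Let $D$ be the survivor function of $f$, and put $e_\theta(t)=D(t/\theta)/\theta$. By (L2) and (L3), this is a log-concave density which increases with $\theta$ for $\le_{lr}$ and satisfies $e_\theta\le_{lr}d_\theta$. In particular its mean is at most $\theta$.

Let $\mathcal H$ be the set of finite convolutions of factors $d_\theta$ and $e_\theta$ with scales at most $1$. For $p\in\mathcal H$, write $m$ and $\sigma^2$ for its mean and variance, and $M(p)$ for any of its modes. Let $\gamma$ be the standard Gaussian density.

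**Lemma 3.** The following hold uniformly over $p\in\mathcal H$.

(i) As $\sigma\to\infty$, $\sigma^{r+1}p^{(r)}(m+\sigma x)\to\gamma^{(r)}(x)$ uniformly in $x$, for $r=0,1,2$.

(ii) As $\sigma\to\infty$, $M(p*q)-M(p)-\operatorname{mean}(q)\to0$ uniformly over $q\in\mathcal H$ with at most two factors.

(iii) There is $\delta\in(0,1]$, depending only on $f$, such that $M(p*e_1)\ge M(p)+\delta$ whenever $p=p_0*e_1$ with $p_0\in\mathcal H$.

*Proof.* (i) The characteristic functions of $f$ and $e_1$ are $O(1/|\xi|)$, have modulus below $1$ away from $0$, and come from laws of finite positive variance. Their moduli are therefore at most $(1+\xi^2)^{-c}$ for some $c>0$. Since $1+\theta^2\xi^2\ge(1+\xi^2)^{\theta^2}$ for $\theta\le1$,
$$|\hat p(\xi/\sigma)|\le(1+\xi^2/\sigma^2)^{-c'\sigma^2}.$$
This bound decreases in $\sigma$, and is integrable against $1+\xi^2$ for large $\sigma$. Lyapunov's central limit theorem and dominated Fourier inversion give (i).

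(ii) By (i), $M(p)=m+o(\sigma)$. Moreover $\sigma^3p''$ is bounded, and equals $-\gamma(0)+o(1)$ within distance $\sqrt\sigma$ of $M(p)$. Let $Z\sim q$, whose second moment is bounded. For bounded $u$,
$$\sigma^3(p*q)'(M(p)+u)=\sigma^3\,\mathbb E\,p'(M(p)+u-Z)=-\gamma(0)(u-\mathbb EZ)+o(1).$$
Since $p*q$ is log-concave, this locates its modes.

(iii) Part (ii) covers $\sigma\ge\sigma_0$, for some $\sigma_0$. Otherwise let $t_0=M(p)$ and $K=p(t_0)$. Chebyshev's inequality gives $K\ge3/(16\sigma_0)$. Unimodality gives $p(t)\le K/2$ for $t\le t_0-2/K$. Hence, for $0\le u\le1$,
$$(p*f)(t_0+u)\le K-\tfrac K2D(1+2/K).$$
Also $p(t_0+u)\ge K-u\|f\|_\infty$, because $e_1(x+u)\ge e_1(x)-u\|f\|_\infty$ for all $x$. So $(p*e_1)'=p-p*f$ is positive on $[t_0,t_0+\delta]$, for some $\delta>0$ depending only on $f$. ∎

By rescaling, the lemma applies under any fixed bound on the scales.

*Proof of Theorem 5.* Write $m_j=\mathbb ET_j=\theta_1+\dots+\theta_j$. If $\theta_k=\theta_{k+1}=\theta$, Laplace transforms give $F_k-F_{k+1}=\theta^2(g_{k-1}*e_\theta*e_\theta)'$. By Lemma 2, this convolution has a unique mode, and in this case
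$$R_k(t)-1\ \text{ has the sign of }\ t-M(g_{k-1}*e_\theta*e_\theta).\tag{7}$$

*Step 1: infinite solutions exist.* Suppose that $\theta_1,\dots,\theta_{j+1}$ solve $(E_1),\dots,(E_j)$, that $\theta_{j+1}\le\varepsilon$, and that
$$c_k:=M\big(g_j*d_\varepsilon^{*(k-j-1)}*e_\varepsilon*e_\varepsilon\big)\le\tau_k\qquad\text{for all }k>j.\tag{8}$$
Then the solution extends forever. Indeed, if $\theta_{j+1},\dots,\theta_k\le\varepsilon$, Lemma 2 and (7) show that the trial value $\theta_{k+1}=\varepsilon$ gives $R_k(\tau_k)\ge1$. So $(E_k)$ has a root $\theta_{k+1}\le\varepsilon$.

For $j=0$, (L4) gives $c_k\le C\varepsilon k$, so (8) holds for small $\varepsilon$. In the notation of (6), $\beta=\lim\beta_j$ is therefore positive. The coherent sequences are exactly $(\Theta_j(x))_j$ with $0<x\le\beta$. From now on take $\theta_j=\Theta_j(\beta)$.

*Step 2: the sequence is bounded.* Otherwise there is $j\ge1$ such that $b=\theta_{j+1}=\max_{i\le j+1}\theta_i$ satisfies $\delta b>l_+$. Lowering $\theta_{j+1}$ to $\theta_j$ would give $R_j(\tau_j)\le1$. By (7),
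$$\tau_j\le M(g_{j-1}*e_{\theta_j}*e_{\theta_j})\le M(g_j*e_b).$$
The second inequality holds because the two densities are ordered for $\le_{lr}$, by (L1), and the first has a unique mode.

Lemma 3(iii) now gives $M(g_j*e_b*e_b)\ge\tau_j+\delta b>\tau_{j+1}$. By (7) and Lemma 2, $\theta_{j+2}>b$. Repeating the argument gives $\theta_k\ge b>l_+$ for all $k>j$, which contradicts Lemma 1(a).

Fix $b_0>\max(\sup_j\theta_j,\,l_-)$.

*Step 3: the sequence is bounded away from zero.* Suppose that $\inf\theta_j=0$. We derive (8) from the equations and finitely many strict inequalities on $\theta_1,\dots,\theta_{j+1}$. These persist for $x$ slightly larger than $\beta$. Such an $x$ would then give an infinite solution, which is impossible.

First assume $\sum\theta_i^2<\infty$, and put $\varepsilon=l_-/2$. For large $j$ we have $\theta_{j+1}<\varepsilon$, $m_j<j\varepsilon$, and all $\theta_i<b_0$. By (L4),
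$$c_k\le(k+1)\varepsilon+C\sqrt k,$$
where $C$ depends only on $f$ and $b_0$. If $j$ is large, this is at most $kl_-\le\tau_k$ for all $k>j$.

Now assume $\sum\theta_i^2=\infty$, and put $\varepsilon_0=l_-/5$. There are arbitrarily large $j$ with $\varepsilon:=\theta_{j+1}<\min(\theta_j,\varepsilon_0)$. Below, $o(1)$ refers to $\sum_{i<j}\theta_i^2\to\infty$ and is uniform over scales less than $b_0$. We claim that
$$M(g_j)\le\tau_j+2\varepsilon_0+o(1).$$
If $\theta_j\le2\varepsilon_0$, then Lemma 2, (7) and Lemma 3(ii) give
$$\tau_j>M(g_{j-1}*e_{\theta_j}*e_{\theta_j})\ge M(g_{j-1})-o(1)\ge M(g_j)-2\varepsilon_0-o(1).$$
If $\theta_j>2\varepsilon_0$, apply Lemma 3(i) to $F_i=\theta_i\,g_{i-1}*e_{\theta_i}$ for $i=j,j+1$. It gives $R_j(M(g_j))=(1+o(1))\,\theta_{j+1}/\theta_j<1$, so $M(g_j)<\tau_j$. This proves the claim.

For large $j$, Lemma 3(ii) now yields
$$c_{j+1}\le\tau_j+4\varepsilon_0+o(1)\le\tau_{j+1},\qquad c_{k+1}-c_k\le\varepsilon_0+o(1)\le l_-\quad(k>j).$$
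So (8) holds in this case too.

*Step 4: the estimates.* The variance of $T_k$ is now of order $k$, and the increments of $m_k$ are bounded above and away from zero. By Chebyshev's inequality, the state at time $\tau_j$ lies in a fixed set of $O(\sqrt j)$ integers with probability at least $1/2$. Coherency and continuity give
$$F_j(\tau_j)=F_{j+1}(\tau_j)=\max_kF_k(\tau_j)\ge c/\sqrt j .$$
By Lemma 3(i) applied to $F_j/\theta_j$, this forces $\tau_j-m_j=O(\sqrt j)$.

The same lemma gives $\|g_{j-1}'\|_\infty=O(1/j)$. Both $F_j/\theta_j$ and $F_{j+1}/\theta_{j+1}$ are convolutions of $g_{j-1}$ with densities on $(0,\infty)$ of bounded mean. At $\tau_j$, both therefore equal $g_{j-1}(\tau_j)+O(1/j)$. Subtracting gives $1/\theta_j-1/\theta_{j+1}=O(1/\sqrt j)$, and the last estimate follows.

*Step 5: uniqueness.* Let $\theta$ and $\theta'$ be distinct coherent sequences. By (6), we may assume $\theta_1'=\lambda\theta_1$ with $\lambda>1$. If $\theta_i'\ge\lambda\theta_i$ for all $i\le j$, then Lemma 2 and scaling give
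$$R_j(\tau_j;\theta_1',\dots,\theta_j',\lambda\theta_{j+1})\le R_j(\tau_j;\lambda\theta)=R_j(\tau_j/\lambda;\theta)<1 .$$
Hence $\theta_{j+1}'>\lambda\theta_{j+1}$. By induction $m_j'\ge\lambda m_j$ for all $j$. So at most one of the two sequences satisfies $\mathbb ET_j/\tau_j\to1$. ∎

## 6. CONCLUSION & PERSPECTIVES

The obstacle to the criterion of [1] is the assumption that equal nominal durations receive equal laws. With two or more durations, this assumption leaves only the deterministic mapping. Without it, the log-concave laws recommended in [1], taken in any admissible family, achieve exact coherency on every finite score, and the criterion determines all their parameters. On an infinite sequence of equal notes a single law suffices, and its variance can be chosen freely.

These results concern linear chains under non-discriminative observation. Their effect on the alignment of recordings has not been tested here. Two mathematical questions remain. The first is whether the exponential is the only log-concave density that is coherent on repeated events. The second is how fast the influence of a distant note on $\theta_j$ decays, which would determine how much look-ahead approximate coherency needs.

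## REFERENCES

1. P. Cuvillier, "Time-coherency of Bayesian priors on transient semi-Markov chains for audio-to-score alignment," MaxEnt 2014, HAL hal-01080235.
2. P. Cuvillier and A. Cont, "Coherent time modeling of semi-Markov models with application to real-time audio-to-score alignment," IEEE MLSP, 2014.
3. P. Cuvillier, *On Temporal Coherency of Probabilistic Models for Audio-to-Score Alignment*, PhD thesis, Université Pierre et Marie Curie, 2016.
4. A. Cont, "A coupled duration-focused architecture for real-time music-to-score alignment," *IEEE Trans. Pattern Anal. Mach. Intell.* 32 (2010).
5. Y. Guédon, "Estimating hidden semi-Markov chains from discrete sequences," *J. Comput. Graph. Statist.* 12 (2003).
6. J. Keilson and U. Sumita, "Uniform stochastic ordering and related inequalities," *Canad. J. Statist.* 10 (1982).
7. M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.
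8. N. L. Johnson and C. A. Rogers, "The moment problem for unimodal distributions," *Ann. Math. Statist.* 22 (1951).
9. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
10. S. Karlin and J. McGregor, "Linear growth, birth and death processes," *J. Math. Mech.* 7 (1958).
11. D. P. Gupta and M. E. Muldoon, "Riccati equations and convolution formulas for functions of Rayleigh type," arXiv:math/9910128.
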